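# What Isotonic Regression at a Point of Discontinuity Retains of the Error Distribution

Claude

*Autonomous unpublished manuscript*

For i.i.d. centred errors, the isotonic regression estimator near a jump of size $\Delta$ converges to a process whose law depends on the error distribution. We show that two error distributions give the same limit process if and only if their sample means of every order have the same distribution on $(-\Delta,\Delta)$. The law of the process always determines the characteristic function near the origin. It determines the error distribution if that distribution is moment determinate, has a tail with divergent logarithmic integral, or has a characteristic function that is analytic off the origin. In general it does not: for every $\Delta$ there is an asymmetric density, with all moments finite, that gives the same limit as its mirror image. The proofs use an extension of the Sparre Andersen–Spitzer identities to concave boundaries, which also yields a series for the limit law.

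*Keywords:* Isotonic regression; Discontinuity; Identifiability; Random walk; Cycle lemma; Polynomial hull

*AMS Subject Classification:* Primary: 62E10, 62G08; Secondary: 60G50, 60E10

## 1 INTRODUCTION

Suppose that we observe

$$y_i=m(i/n)+\epsilon_i,\qquad i=1,\dots,n,$$

where $m$ is increasing and the errors are independent, with a common law $\mu$ of mean zero. The isotonic regression estimator $\hat m$ is the increasing least squares fit. Its values are the slopes of the greatest convex minorant of the partial sums of the $y_i$.

At a point where $m$ is continuous and grows like a power, and for errors of finite variance, $\mu$ enters the limit law of $\hat m$ only through its variance, cf. Brunk [4] and Wright [15]. Anevski and Hössjer [3] found that this invariance breaks down at a jump. There the estimator pools a stochastically bounded number of observations, and the limit is a functional of a random walk with step law $\mu$. We ask how much of $\mu$ this limit retains. In particular, can different error laws have the same limit?

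Let $\mu_k$ be the law of the mean of $k$ errors, and let $\Delta$ be the size of the jump. We prove that the joint limit law of the fitted values around the jump carries exactly the same information as

$$\text{the restrictions of }\mu_1,\mu_2,\dots\text{ to }(-\Delta,\Delta). \tag{1}$$

However small $\Delta$ is, (1) singles out each of the usual error laws, including Student and stable laws, among all laws of mean zero. However large $\Delta$ is, there are laws that it does not single out.

For a constant regression function, the connection between the fit and the sample means goes back to Sparre Andersen and to Spitzer [12]. It is developed in Abramson and Pitman [2] and in Soloff, Guntuboyina and Pitman [11]. Those results need exchangeable observations, so they do not cover a block of the fit that straddles the jump. We treat such blocks by a signed version of the cycle lemma, valid for every increasing regression function. The window in (1) also occurs in the work of Abramson and Evans [1] on Lipschitz minorants of Lévy processes, and the exponential factor in (4) below is a discrete analogue of their formula (3.7).

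The closest uniqueness result is that of Kwaśnicki [8], who proved a conjecture of Chaumont and Doney [5] originating with Vigon. It says that a law that charges $(0,\infty)$ is determined by the restrictions of all $\mu_k$ to $(0,\infty)$. Larsen [9] studies recovery from return probabilities for finitely supported lattice walks. Theorem 3 shows that Kwaśnicki's theorem fails for a bounded interval around the mean, although $\mu_k(-\Delta,\Delta)\to1$. Lemma 2.1 of [5] recovers the characteristic function near zero when the unobserved mass is exponentially small. Theorem 5 does so from (1) with no condition on the rate.

Section 2 states the results on isotonic regression. Section 3 derives them from results on random walks. The proofs of the lemmas are in the Appendix.

## 2 MAIN RESULTS

We work under two assumptions.

**A1** *The function $m$ is increasing and right continuous, and $m(t_0-)=0$, $m(t_0)=\Delta>0$ at a point $t_0\in(0,1)$.*

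**A2** *The errors are i.i.d., with law in the class $\mathcal M$ of nondegenerate laws with finite first moment and mean zero.*

The value $m(t_0-)=0$ is only a normalization. Take errors $\{\epsilon_i\}_{i\in\mathbb Z}$ with law $\mu$, and put

$$c_i=\Delta 1_{\{i\ge1\}},\qquad Z_0=0,\qquad Z_i-Z_{i-1}=c_i+\epsilon_i .$$

Let $T(Z)$ be the greatest convex minorant of $Z$, and let $\theta_i=T(Z)_i-T(Z)_{i-1}$. With $i_n=\max\{i:i/n<t_0\}$,

$$\{\hat m((i_n+i)/n)\}_{i}\ \xrightarrow{\mathcal L}\ \{\theta_i\}_{i\in\mathbb Z} \tag{2}$$

in the sense of finite dimensional distributions. For single coordinates and finite variance this is in Theorem 1 of [3]; the joint statement is Lemma 4 in the Appendix. We write $\mathcal P_\mu$ for the law of $\theta$, keeping $\Delta$ fixed.

For $x,a\in\mathbb R^\ell$, write $x\preceq a$ if, for each $k$, the sum of the $k$ largest coordinates of $x$ is at most the corresponding sum for $a$. For a permutation $\pi$ of $\{1,\dots,\ell\}$, let $r(\pi)$ be its number of cycles. Let $x^\pi$ be the vector obtained by replacing each $x_i$ by the mean of $x$ over the cycle containing $i$.

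Given an increasing vector $c\in\mathbb R^\ell$, let $\epsilon=(\epsilon_1,\dots,\epsilon_\ell)$ and let $\bar y$ be the mean of the coordinates of $y=c+\epsilon$. With $\pi$ uniform and independent of $\epsilon$, define

$$Q_c(B)=E\big[(-1)^{r(\pi)-1};\ \epsilon^\pi\preceq(\bar y-c_1,\dots,\bar y-c_\ell),\ \bar y\in B\big]. \tag{3}$$

For a finite interval $I$ of integers, $Q_I$ denotes $Q_c$ with $c=(c_i)_{i\in I}$. These measures are nonnegative, by Theorem 4.

**THEOREM 1** *Let $\mu,\nu\in\mathcal M$. Then $\mathcal P_\mu=\mathcal P_\nu$ if and only if $\mu_k$ and $\nu_k$ have the same restriction to $(-\Delta,\Delta)$ for every $k\ge1$. Further, under $\mathcal P_\mu$,*

$$P(\theta_1\in \mathrm dv)=\exp\Big\{-\sum_{k\ge1}\frac{1-\mu_k[v-\Delta,v]}{k}\Big\}\sum_{I\ni1}Q_I(\mathrm dv),\qquad 0<v<\Delta. \tag{4}$$

The law of the whole process is given by (8) below.

**THEOREM 2** *Let $\mu,\nu\in\mathcal M$ and $\mathcal P_\mu=\mathcal P_\nu$. Then the characteristic functions of $\mu$ and $\nu$ agree in a neighbourhood of the origin. Moreover $\mu=\nu$ if one of the following holds:*

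*(a) $\mu$ has moments of all orders and is determined by them;*

*(b) $\int_1^\infty x^{-2}\log\mu(x,\infty)\,\mathrm dx=-\infty$, or the same is true of the left tail $\mu(-\infty,-x)$;*

*(c) the characteristic function of $\mu$ is real analytic on $(0,\infty)$.*

The conditions concern $\mu$ alone. Condition (b), in which $\log 0=-\infty$, holds whenever one tail is exponentially bounded. Condition (c) covers the Student and stable laws in $\mathcal M$, and their finite mixtures.

The next theorem shows that the integral test in (b) is sharp. For instance, a tail $O(e^{-x/\log x})$ guarantees uniqueness, while tails $O(e^{-x/\log^2x})$ do not.

**THEOREM 3** *Let $\Delta>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be increasing with $\int_1^\infty x^{-2}\omega(x)\,\mathrm dx<\infty$. There is a law $\mu\in\mathcal M$, different from its mirror image $\nu$, such that:*

*(i) $\mu$ has a $C^\infty$ density and moments of all orders, and $\mu(\mathbb R\setminus[-x,x])=O(e^{-\omega(x)})$;*

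*(ii) $\mathcal P_\mu=\mathcal P_\nu$;*

*(iii) for every $n$ and every increasing $m$ with values in $[0,\Delta]$, the vector $\{\min(\Delta,\max(0,\hat m(i/n)))\}_{i=1}^n$ has the same law under $\mu$ as under $\nu$.*

The vector in (iii) is the least squares estimator when $m$ is known to be increasing with values in $[0,\Delta]$.

The "if" part of Theorem 1 may seem implausible. An error much larger than $\Delta$ pulls many neighbours into one block, and so has a visible effect on the fit. But in (3) such errors appear only through cycle means, and the relation $\preceq$ confines those means to $(-\Delta,\Delta)$.

Theorems 1 and 2 concern the joint law of $\theta$. We do not know whether its one dimensional marginals already determine (1).

## 3 DERIVATION OF THE RESULTS

We first establish two theorems on random walks and then apply them to Theorems 1–3. The starting point is deterministic.

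**LEMMA 1** *Let $a_1\ge\dots\ge a_\ell$ and $g_k=a_1+\dots+a_k$. If $x\in\mathbb R^\ell$ and $x_1+\dots+x_\ell\le g_\ell$, then*

$$\#\{\sigma:\ x_{\sigma(1)}+\dots+x_{\sigma(k)}>g_k\text{ for }1\le k<\ell\}=\sum_\pi(-1)^{r(\pi)-1}1_{\{x^\pi\preceq a\}},$$

*where $\sigma$ and $\pi$ run over the permutations of $\{1,\dots,\ell\}$.*

For $a=0$ and generic $x$ with sum zero, only the $(\ell-1)!$ cyclic permutations contribute on the right. This is the count given by the classical cycle lemma.

**THEOREM 4** *Let $\epsilon_1,\dots,\epsilon_\ell$ be exchangeable, with partial sums $S_k$. For $a$ and $g$ as in Lemma 1 and Borel $B\subset(-\infty,g_\ell]$,*

$$P(S_k>g_k\text{ for }1\le k<\ell,\ S_\ell\in B)=E\big[(-1)^{r(\pi)-1};\ \epsilon^\pi\preceq a,\ S_\ell\in B\big]. \tag{5}$$

*For increasing $c$, $y=c+\epsilon$ and every Borel set $B$,*

$$P(y_1+\dots+y_k>k\bar y\text{ for }1\le k<\ell,\ \bar y\in B)=Q_c(B). \tag{6}$$

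*Proof* Apply Lemma 1 to $x=\epsilon$, multiply by $1_{\{S_\ell\in B\}}/\ell!$ and take expectations. By exchangeability this gives (5). For (6), argue in the same way with $a_i=\bar y-c_i$ and the factor $1_{\{\bar y\in B\}}/\ell!$. This vector $a$ is decreasing, is unchanged when the errors are permuted, and has $g_\ell=S_\ell$. □

The remaining results concern a pair of laws.

**A3 [Agreement of sample means]** *The laws $\mu,\nu\in\mathcal M$, with characteristic functions $\phi,\psi$, satisfy $\mu_k=\nu_k$ on $(-\Delta,\Delta)$ for all $k\ge1$.*

**THEOREM 5** *Under* **A3**, *$\phi=\psi$ on $[-\delta,\delta]$ for some $\delta>0$.*

*Proof* Rescale so that $\Delta=4$, and put $h(t)=(\sin t/t)^4$. Since $\mu^{*k}=\nu^{*k}$ on $(-4k,4k)$, Fubini's theorem gives

$$\int(\phi^k-\psi^k)H\,\mathrm dt=0 \tag{7}$$

for every integrable $H$ whose Fourier transform vanishes outside $(-4k,4k)$. This applies to the translates of $h^N$ for $1\le N\le k$, and to $t^ih(t)^k$ for $0\le i\le k$.

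For each $M$, the pair $\mu_M,\nu_M$ also satisfies **A3**. Its characteristic functions $\phi_M(t)=\phi(t/M)^M$ and $\psi_M(t)=\psi(t/M)^M$ tend to 1 locally uniformly, by the law of large numbers. Fix $M$ such that both are within $1/5$ of 1 on $[-3,3]$.

Consider the polynomial

$$P_N(w)=w\sum_{j=N}^{2N}\binom{2N}{j}w^j(1-w)^{2N-j},$$

which is divisible by $w^N$. For $|w|\le1$ we have $|P_N(w)|\le9^N$. If also $|1-w|\le1/5$, then estimating the omitted terms $j<N$ gives $|P_N(w)-w|\le(4/5)^N$.

Fix $|u|\le1$ and put $H_N(t)=h(t-u)^N/\int h^N$. By (7) for the pair $\mu_M,\nu_M$,

$$\int P_N(\phi_M)H_N\,\mathrm dt=\int P_N(\psi_M)H_N\,\mathrm dt .$$

We have $h(t)\le1/16$ for $|t|\ge2$, and $\int h^N$ is at least a constant times $N^{-1/2}$. The region $|t-u|\ge2$ therefore contributes $O(N^{1/2}(9/16)^N)$ to either side. On the remaining region, $P_N(\phi_M)\to\phi_M$ and $P_N(\psi_M)\to\psi_M$ uniformly. Since $H_N$ is an approximate identity at $u$, we get $\phi_M(u)=\psi_M(u)$.

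Thus $\phi^M=\psi^M\ne0$ on $[-1/M,1/M]$. There the ratio $\phi/\psi$ is continuous, takes values in the $M$th roots of unity, and equals 1 at zero. Hence it is identically 1. □

Two lemmas pass from a neighbourhood of the origin to the whole line.

**LEMMA 2** *If* **A3** *holds and $\mu$ satisfies (b) of Theorem 2, then $\mu=\nu$.*

**LEMMA 3** *If* **A3** *holds and $\mu$ satisfies (c) of Theorem 2, then $\mu=\nu$.*

We can now prove the main results.

*Proof (Theorem 1)* Call $k$ a *contact point* if $T(Z)_k=Z_k$. A *piece* is an integer interval $(j,k]$ between consecutive contact points. A *block* is a maximal interval on which $\theta$ is constant. By Lemma 4, almost surely all blocks are finite and have values in $(0,\Delta)$. Each block is a union of pieces. Below, "means" are means of the observations $c_i+\epsilon_i$, unless they are called cycle means.

*Sufficiency.* Let $I_1,\dots,I_p$ be consecutive intervals with union $(j,k]$, where $j\le0\le k$. They are pieces with values $v_1\le\dots\le v_p$ exactly when:

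- each $I_q$ has mean $v_q$, and its proper initial segments have larger means;
- the means over all $(i,j]$, $i<j$, are at most $v_1$;
- the means over all $(k,i]$, $i>k$, are at least $v_p$.

These conditions involve disjoint sets of errors. For a random walk $R$, Sparre Andersen's formula reads

$$P(R_\ell\le0\text{ for all }\ell\ge1)=\exp\Big\{-\sum_{\ell\ge1}\ell^{-1}P(R_\ell>0)\Big\},$$

and this is positive if the steps have negative mean [6, Chapter XII]. Together with (6), it shows that the event has probability

$$\exp\Big\{-\sum_{\ell\ge1}\frac{1-\mu_\ell[v_p-\Delta,v_1]}{\ell}\Big\}\prod_{q=1}^pQ_{I_q}(\mathrm dv_q),\qquad 0<v_1\le\dots\le v_p<\Delta. \tag{8}$$

Summing over the possible pieces containing 1 gives (4). Summing over the possible families of pieces that meet $(-N,N]$ gives the law of $(\theta_{-N+1},\dots,\theta_N)$.

The exponential factor in (8) depends only on (1). In (3), the two vectors being compared have equal sums. So the relation $\preceq$ forces every cycle mean of $\epsilon$ into

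$$[\bar y-c_\ell,\ \bar y-c_1]. \tag{9}$$

This interval lies in $(-\Delta,\Delta)$ when $c\in[0,\Delta]^\ell$ and $0<\bar y<\Delta$. Given $\pi$, the cycle means are independent, the mean over a cycle of length $k$ has law $\mu_k$, and $\bar y$ is a function of the cycle means. Hence (1) determines $Q_c$ on $(0,\Delta)$ for every increasing $c\in[0,\Delta]^\ell$. It therefore determines $\mathcal P_\mu$.

*Necessity.* We first recover the measures $Q_I$ from $\mathcal P_\mu$. Let $W_I(B)$ be the probability on the left of (6), with $\ge$ in place of $>$.

An interval $I=(j,k]$ with $j\le0\le k$ is a block with value $v$ exactly when the event defining $W_I$ occurs with mean $v$, all means over $(i,j]$, $i<j$, are below $v$, and all means over $(k,i]$, $i>k$, are above $v$. The last two conditions together have probability $P(\theta_0<v<\theta_1)$. This is positive for $0<v<\Delta$, by Sparre Andersen's formula. So

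$$P(I\text{ is a block with value in }\mathrm dv)=P(\theta_0<v<\theta_1)\,W_I(\mathrm dv).$$

Every other interval has a translate of this form with the same vector $c$. Thus $\mathcal P_\mu$ determines all $W_I$ on $(0,\Delta)$.

Split the event defining $W_I$ according to the indices at which equality holds. This writes $W_I$ as $Q_I$ plus terms that are products of measures $Q_J$, $|J|<|I|$, restricted to the diagonal. By induction on $|I|$, all $Q_I$ are determined on $(0,\Delta)$.

Next we recover (1). Let $\ell=|I|$, and let $\bar c_I$ be the mean of $c$ over $I$. If $\pi$ is a single cycle, the relation $\preceq$ in (3) holds automatically. Hence, for $B\subset(0,\Delta)$,

$$Q_I(B)=\ell^{-1}\mu_\ell(B-\bar c_I)+R_I(B), \tag{10}$$

where $R_I(B)$ involves only the restrictions of $\mu_1,\dots,\mu_{\ell-1}$ to $(-\Delta,\Delta)$.

If $c$ is identically $0$ or identically $\Delta$ on $I$, then (9) is a single nonzero point, so atoms at zero do not enter $R_I$. Induction in (10) therefore determines every $\mu_\ell$ on $(-\Delta,0)\cup(0,\Delta)$.

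It remains to find the atoms at zero. Some $\mu_s$ charges $(-\Delta,0)\cup(0,\Delta)$. Otherwise the law of large numbers would give $P(S_k=0)\to1$, and $\mu$ would be degenerate. Take the least such $s$.

Suppose that $\mu_s(0,\Delta)>0$. In (3), take $c=(0,\dots,0,\Delta)$ of length $s+1$ and $B=(\Delta/(s+1),\Delta)$. On the event in (3), some cycle mean lies in $(0,\Delta)$, and almost surely that cycle has length at least $s$. So an atom at zero can enter only through an $s$-cycle with mean $x\in(0,\Delta)$ together with a fixed point whose error is zero.

In that case $\bar y=(sx+\Delta)/(s+1)$ belongs to $B$ and exceeds $x$, so $(x,\dots,x,0)\preceq(\bar y,\dots,\bar y,\bar y-\Delta)$. The contribution to $Q_c(B)$ is therefore

$$-s^{-1}\mu\{0\}\,\mu_s(0,\Delta).$$

All other contributions are known, so $\mu\{0\}$ is determined. If instead $\mu_s(-\Delta,0)>0$, use $c=(0,\Delta,\dots,\Delta)$ and $B=(0,s\Delta/(s+1))$ in the same way.

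Finally, for $\ell\ge2$, choose $I$ containing both 0 and 1 and put $B=\{\bar c_I\}$ in (10). This determines $\mu_\ell\{0\}$ by induction. □

*Proof (Theorem 2)* By Theorem 1, **A3** holds, and Theorem 5 gives the first assertion. Under (a), $\psi$ is then infinitely differentiable near zero, with the same derivatives as $\phi$. So $\nu$ has the same moments as $\mu$, and $\nu=\mu$. Cases (b) and (c) are Lemmas 2 and 3. □

*Proof (Theorem 3)* We perturb a band-limited density by a periodic factor, in the spirit of Stieltjes' examples for the moment problem, but on one half-line only.

The band-limited density comes from a classical product construction. Put $\tilde\omega(x)=\omega(x)+\sqrt x$ and $x_j=\inf\{x\ge1:\tilde\omega(x)\ge j\}$. Then $\sum_{j\ge1}1/x_j\le\int_1^\infty x^{-2}\tilde\omega(x)\,\mathrm dx<\infty$. Let

$$\chi(x)=C\prod_{j\ge1}\Big(\frac{\sin(ex/x_j)}{ex/x_j}\Big)^2 .$$

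For $|x|\ge1$, each factor with $j\le\tilde\omega(|x|)$ is at most $e^{-2}$, so $\chi(x)=O(e^{-\tilde\omega(|x|)})$. Choose $C$ so that $\chi$ is a probability density. It is even and entire, and its Fourier transform vanishes outside $[-b,b]$, where $b=2e\sum_j1/x_j$.

The real odd $C^\infty$ functions $s$ of period $6\Delta$ that vanish on $[-2\Delta,2\Delta]$ form an infinite dimensional space. Impose the finitely many linear conditions that the Fourier coefficients of $s$ at frequencies in $[-2b,2b]$ vanish, and that

$$\int_0^\infty\chi s\,\mathrm dx=\int_0^\infty x\chi s\,\mathrm dx=0 .$$

Choose a nonzero solution with $|s|\le1$. Put $u_+=\chi s1_{(0,\infty)}$ and $u_-(x)=u_+(-x)$, so that $u_+-u_-=\chi s\ne0$. Let $\mu$ and $\nu$ have the densities $\chi+u_+$ and $\chi+u_-$. These are distinct mirror images in $\mathcal M$, and (i) holds.

The Fourier transform of $\chi s$ vanishes on $[-b,b]$, so $\chi*u_+=\chi*u_-$. In the binomial expansions of the convolution powers, all terms containing a factor $\chi$ therefore agree. Hence

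$$(\chi+u_+)^{*k}-(\chi+u_-)^{*k}=u_+^{*k}-u_-^{*k}.$$

The functions $u_\pm^{*k}$ are supported in $\pm[2k\Delta,\infty)$ and have integral zero. Consequently,

$$\text{the mean of $k$ errors, truncated to $[-2\Delta,2\Delta]$, has the same law under $\mu$ and $\nu$.} \tag{11}$$

Part (ii) now follows from Theorem 1.

For (iii), let $c_i=m(i/n)$, and define pieces and $Q_I$ accordingly. Almost surely no fitted value equals $0$ or $\Delta$. The truncated fit is specified by the number $j$ of negative fitted values, the number $k$ of fitted values below $\Delta$, and the pieces $I_1,\dots,I_p$ of $(j,k]$ with their values. Here $p=0$ if $j=k$. As in (8), such a configuration has probability

$$\Lambda_j\,\Lambda'_k\prod_{q=1}^pQ_{I_q}(\mathrm dv_q),\qquad 0<v_1\le\dots\le v_p<\Delta.$$

The factor $\Lambda_j$ is the probability that all means over $(i,j]$, $0\le i<j$, are negative. The factor $\Lambda_k'$ is the probability that all means over $(k,i]$, $k<i\le n$, exceed $\Delta$. The measures $Q_{I_q}$ on $(0,\Delta)$ are the same under $\mu$ and $\nu$, by (9).

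Now $\Lambda_k'$ is the probability that the error walk stays above a concave boundary with slopes $a_i=\Delta-c_{k+i}\in[0,\Delta]$. Decomposing by the first failure and using (5),

$$1-\Lambda_k'=\sum_{\ell=1}^{n-k}E\big[(-1)^{r(\pi)-1};\ \epsilon^\pi\preceq(a_1,\dots,a_\ell)\big],$$

where $\epsilon$ and $\pi$ have size $\ell$ in the $\ell$th term.

The events on the right are unchanged if the cycle means are truncated to $[-2\Delta,2\Delta]$. Indeed, a cycle mean above $2\Delta$ violates the relation both before and after truncation. The sizes of the negative coordinates are irrelevant, since all $a_i\ge0$. By (11), $\Lambda'_k$ is the same under both laws. The same argument applies to $\Lambda_j$, with steps $-\epsilon_{j+1-i}$ and slopes $a_i=c_{j+1-i}$. □

## 4 APPENDIX

The first proof is modelled on the Brianchon–Gram relation for the permutohedron. Its cancellation step is a Möbius function argument of Weisner's type.

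*Proof (Lemma 1)* For $U\subset\{1,\dots,\ell\}$ put $f(U)=g_{|U|}-\sum_{i\in U}x_i$, with $g_0=0$. Concavity of $g$ gives

$$f(U\cup V)+f(U\cap V)\le f(U)+f(V). \tag{12}$$

Let $\mathcal F=\{U:f(U)<0\}$. It contains neither the empty set nor the full set. Let $\mathcal F_\pi$ consist of the members of $\mathcal F$ that are unions of cycles of $\pi$.

We have $x^\pi\preceq a$ if and only if $\mathcal F_\pi$ is empty. One direction holds because $x$ and $x^\pi$ have the same sum over any union of cycles. For the other, list the cycles by decreasing mean. The partial sums of $x^\pi$ are then linear between the ends of cycles, while $g$ is concave.

Let $e(\pi)$ be the sum of $(-1)^p$ over all chains $U_1\subsetneq\dots\subsetneq U_p$ in $\mathcal F_\pi$, including the empty chain. We claim that

$$e(\pi)=1_{\{\mathcal F_\pi=\emptyset\}}. \tag{13}$$

This is clear if $\mathcal F_\pi$ is empty. Otherwise let $V$ minimize $f$ among unions of cycles. Then $V\in\mathcal F_\pi$, and (12) shows that $U\cup V\in\mathcal F_\pi$ for all $U\in\mathcal F_\pi$.

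For $U\in\mathcal F_\pi$, let $\beta(U)$ be the signed count of the chains with top element $U$, and put $\beta(\emptyset)=1$. In the following sums $U$ ranges over $\mathcal F_\pi\cup\{\emptyset\}$. Removing the top element of a chain shows that $\sum_{U\subseteq W}\beta(U)=0$ for every $W\in\mathcal F_\pi$.

For $W\in\mathcal F_\pi$ containing $V$, put $\gamma(W)=\sum_{U:\,U\cup V=W}\beta(U)$. Then

$$\sum_{W'\in\mathcal F_\pi:\ V\subseteq W'\subseteq W}\gamma(W')=\sum_{U\subseteq W}\beta(U)=0 .$$

By induction on $|W|$, all $\gamma(W)$ vanish. Their sum is $e(\pi)$, which proves (13).

Since $(-1)^{r(\pi)-1}=(-1)^{\ell-1}\operatorname{sgn}\pi$, the right side of the lemma equals

$$\sum_{U_1\subsetneq\dots\subsetneq U_p\text{ in }\mathcal F}(-1)^{p+\ell-1}\sum_{\pi:\ \pi U_i=U_i\text{ for all }i}\operatorname{sgn}\pi .$$

If $p<\ell-1$, the inner sum runs over a group containing a transposition, so it vanishes. Each chain with $p=\ell-1$ contributes 1. These chains correspond to the permutations $\sigma$ counted on the left. □

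*Proof (Lemma 2)* We use Levinson's theorem [7, Chapter VII]. It states that a finite signed measure $\lambda$ is zero if its Fourier transform vanishes on an interval and $\int_1^\infty x^{-2}\log|\lambda|(x,\infty)\,\mathrm dx=-\infty$.

By reflection it suffices to treat the right tail. Let $\epsilon\sim\mu$ and $\epsilon'\sim\nu$, let $G$ be an independent standard normal variable, and take $\delta$ from Theorem 5. For $x\ge1$, the inversion formula shows that the distribution functions of $\epsilon+\sqrt xG$ and $\epsilon'+\sqrt xG$ differ by at most

$$\frac1\pi\int_{|t|>\delta}\frac{e^{-xt^2/2}}{|t|}\,\mathrm dt\le Ce^{-\delta^2x/2}.$$

Hence

$$\tfrac12\nu(2x,\infty)\le P(\epsilon'+\sqrt xG>2x)\le\mu(x,\infty)+e^{-x/2}+Ce^{-\delta^2x/2}.$$

With $\omega(x)=-\log\mu(x,\infty)$, we obtain $|\mu-\nu|(2x,\infty)\le C'e^{-\min(\omega(x),\kappa x)}$ for some $\kappa>0$.

The integral $\int_1^\infty x^{-2}\min(\omega(x),\kappa x)\,\mathrm dx$ diverges. This follows from (b) if $\omega(x)<\kappa x$ for all large $x$. Otherwise there are arbitrarily large $x$ with $\omega(x)\ge\kappa x$, and for each of them the integral over $(x,\infty)$ is at least $\kappa$. Levinson's theorem gives $\mu=\nu$. □

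For Lemma 3, recall that the polynomial hull $\hat K$ of a compact set $K\subset\mathbb C^2$ consists of the points $\zeta$ with $|F(\zeta)|\le\max_K|F|$ for all polynomials $F$. The set $K$ is polynomially convex if $\hat K=K$. We use three classical results.

**B1** (Stolzenberg [13]) *Let $X$ be compact and polynomially convex, and let $K$ be a finite union of compact $C^1$ arcs. Then $\widehat{X\cup K}\setminus(X\cup K)$ is empty or a purely one dimensional analytic subset of $\mathbb C^2\setminus(X\cup K)$. A continuous function on $X\cup K$ that vanishes on $X$ is a uniform limit of rational functions with poles off $X\cup K$. If $X\cup K$ is polynomially convex, polynomials suffice, by the Oka–Weil theorem.*

**B2** (Thullen; Remmert and Stein [10]) *Let $\Sigma$ be an irreducible analytic curve in a domain $\Omega\subset\mathbb C^2$, and let $A$ be a purely one dimensional analytic subset of $\Omega\setminus\Sigma$. If the closure of $A$ in $\Omega$ omits a point of $\Sigma$, then this closure is analytic in $\Omega$.*

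**B3** (Rossi's local maximum principle, see [14]) *If $F$ is holomorphic near $\zeta\in\hat K\setminus K$, then the restriction of $|F|$ to $\hat K$ does not have a strict local maximum at $\zeta$.*

*Proof (Lemma 3)* Take $\Delta=4$, and take $h$ and $\delta$ as in Theorem 5 and its proof. Define curves in $\mathbb C^2$ by

$$\sigma(t)=h(t)\phi(t)\,(1,t),\qquad\tau(t)=h(t)\psi(t)\,(1,t).$$

They are $C^1$, since the first moments are finite, and they tend to 0 as $|t|\to\infty$. Away from the origin their parameter is recovered as $t=\zeta_2/\zeta_1$. Let $K$ be the compact set consisting of 0 and the points $\sigma(t),\tau(t)$ with $|t|\ge\delta$.

Apply (7) to $t^ih^k$, and use that $\phi=\psi$ on $[-\delta,\delta]$. This gives

$$\int_{|t|\ge\delta}\big[\phi(t)F(\sigma(t))-\psi(t)F(\tau(t))\big]h(t)\,\mathrm dt=0 \tag{14}$$

for all polynomials $F$, and hence for their uniform limits on $K$. We suppose that $\phi\ne\psi$ and construct such a limit that violates (14).

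*Step 1: the hull.* The zeros of $h\phi$ in $(0,\infty)$ are isolated. So there is $u>\delta$ with $\phi(u)\ne\psi(u)$ and $h(u)\phi(u)\ne0$. Put $\rho=\sup_{|t|\ge\delta}h(t)<1$, and choose $u_0\in(0,\delta)$ with $|h(u_0)\phi(u_0)|>\rho$.

By (c), $\phi$ and $\sigma$ extend holomorphically to an open rectangle around $[u_0,u]$. Take a small disc $D$ centred at $u$. Since $h\phi$ has isolated zeros, we can choose connected open sets $O_+$ and $O_-$, in the upper and lower halves of the rectangle, and a number $\eta\in(0,\rho)$, such that:

- $O_\pm$ contains the corresponding half of $D$ and a point where $|h\phi|>\rho$;
- $|h\phi|\ge2\eta$ on $D\cup O_+\cup O_-$.

Let $X$ be the closed ball of radius $\eta$ about the origin. Then $X\cup K$ is the union of $X$ and finitely many $C^1$ arcs. Let $Y$ be its polynomial hull and put $V=Y\setminus(X\cup K)$. By **B1**, $V$ is analytic, and it is empty or of pure dimension one.

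The map $\sigma$ sends $O_\pm$ into the complement of $X\cup K$, since there $|\zeta_1|>\eta$ and $\zeta_2/\zeta_1$ is not real. It does not send all of $O_\pm$ into $Y$, since $|\zeta_1|\le\rho$ on $Y$. Therefore

$$\{t\in O_\pm:\sigma(t)\in Y\}\text{ is discrete in }O_\pm. \tag{15}$$

*Step 2: an isolated arc.* Near $\sigma(u)$, use the holomorphic coordinates $t=\zeta_2/\zeta_1$ and $w=\zeta_1-h(t)\phi(t)$. A small bidisc $\Omega$ centred at $(u,0)$ in these coordinates misses $X$ and the curve $\tau$. It meets $K$ exactly in the real diameter of the disc $\Sigma=\{w=0\}$.

The set $A=(Y\cap\Omega)\setminus\Sigma$ is empty or purely one dimensional analytic in $\Omega\setminus\Sigma$. By (15), its closure omits a point of $\Sigma$. By **B2**, the closure is analytic, so it meets $\Sigma$ in a discrete set.

Hence there is a bidisc $\Omega'$, relatively compact in $\Omega$ and centred on the real diameter, with $Y\cap\Omega'\subset\Sigma$. By (15), $V\cap\Omega'$ is countable, and so it is empty. Thus $Y\cap\Omega'=\sigma(J)$ for an open real interval $J$.

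*Step 3: the contradiction.* Let $Y'=Y\setminus\Omega'$. Its hull lies in $Y$. If this hull contained $\sigma(u')$ for some $u'\in J$, then $|1-(t-u')^2|$ would have a strict local maximum on the hull at that point, contrary to **B3**. So $Y'$ is polynomially convex.

Now $Y$ is polynomially convex and is the union of $Y'$ and one arc. By **B1**, every continuous function on $Y$ that vanishes on $Y'$ is a uniform limit of polynomials. Take a nonzero continuous $\beta\ge0$ with compact support in $J$. Put $F(\sigma(t))=\beta(t)\overline{\phi(t)}$ for $t\in J$, and $F=0$ on $Y'$. Then (14) gives $\int_J\beta|\phi|^2h\,\mathrm dt=0$, which is false. □

**LEMMA 4** *Under* **A1** *and* **A2**, *almost surely $T(Z)$ is finite, $0<\theta_i<\Delta$ for all $i$, and $\theta_i$ tends to $0$ as $i\to-\infty$ and to $\Delta$ as $i\to\infty$. Further, (2) holds.*

*Proof* By the strong law, almost surely $Z_k-vk\to\infty$ as $|k|\to\infty$, for every $v\in(0,\Delta)$. Thus $T(Z)$ is finite, and any minimizer $k$ of $Z_k-vk$ satisfies $\theta_k\le v\le\theta_{k+1}$.

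A nondegenerate centred random walk oscillates. So $Z_k$ is unbounded below as $k\to-\infty$, and $Z_k-\Delta k$ is unbounded below as $k\to\infty$. This excludes $\theta_i\le0$ and $\theta_i\ge\Delta$, and the first assertions follow.

For (2), shift the index of the sample by $i_n$, and realize all samples with the errors $\{\epsilon_i\}_{i\in\mathbb Z}$. Let $Z^{(n)}$ be the partial sums, normalized by $Z^{(n)}_0=0$. By **A1**, $Z^{(n)}_k\ge Z_k$ wherever $Z^{(n)}_k$ is defined, and $Z_k^{(n)}\to Z_k$ for each $k$.

If $v\in(0,\Delta)$ is not a value of $\theta$, then $Z_k-vk$ has a unique minimizer. For large $n$ this is also the unique minimizer of $Z^{(n)}_k-vk$. The fit then crosses the level $v$ at the same index as $\theta$ does. Such levels $v$ are dense in $(0,\Delta)$, so each coordinate converges almost surely. □
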